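# How Many Solves Can Sensitivity Save? Lower Bounds for Finite Variations in Convex Co-Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonomi et al. showed that the tangential models of a convex design problem (DP), taken along one solved Pareto front, give an outer approximation of all its other fronts. We study how accurate such predictions can be. For closed convex DPs on fixed boxes with nonempty queries, we count the exact solves needed to predict every front over a cube of functionalities to Hausdorff accuracy $\varepsilon$. With one varying functionality, the worst-case number has order $\varepsilon^{-1/2}$, $\varepsilon^{-3/4}$, $1/(\varepsilon\log(1/\varepsilon))$, and $1/\varepsilon$ for one, two, three, and at least four resources, respectively. A bisection rule attains these orders. The lower bounds hold for every adaptive randomized method that sees only the local geometry of the DP along the fronts it solves. With $p$ functionalities and optimally placed solves, tangential prediction improves on the order $\varepsilon^{-p}$ of a plain grid if and only if there are at most $2p+1$ resources. Above this threshold, we construct a single convex DP whose prediction error is at least proportional to the step, for every step within the cube.

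**Index Terms.** Co-design, sensitivity analysis, multiobjective optimization, set-valued approximation, lower bounds.

## I. Introduction

A main reason to compute sensitivities is to avoid solving a design problem again. For a smooth scalar cost, the tangent at a solved input has quadratic error, so a sweep over one input needs about $\varepsilon^{-1/2}$ solves instead of $\varepsilon^{-1}$. Convexity alone gives the same saving when the solves are placed well [8].

In monotone co-design [2], [3], a solve returns a whole Pareto front. Bonomi et al. [1] recently introduced tangential design problems (TDPs) and proposed them as a set-valued counterpart of the Taylor expansion. For convex DPs, they proved that bounded TDPs contain all feasible finite variations [1, Theorem 6.1]. Their tightest prediction intersects these models over all solutions of a previous query [1, Remark 6.4]. They observe large computational savings in an example, but prove no bound on the prediction error.

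Earlier work does not determine this error. Demyanov, Lemaréchal, and Zowe [4] studied local approximations of convex-valued maps and pointed out their limitations; see also [5]. Polytope approximation [6], [7] shows that $O(\varepsilon^{-(p+n-1)/2})$ supporting half-spaces suffice for a convex DP with $p$ functionalities and $n$ resources. One solve, however, supplies all half-spaces along a front at once. For one functionality and two resources, the polytope bound is already no better than a grid.

This leaves a basic question: how much of the scalar saving survives when there are several objectives?

We show that the answer depends on the number of resources, and that the saving disappears at a precise threshold. The obstruction resembles Whitney's function that is nonconstant on a connected set of critical points [9]. A front of high enough dimension has room for a different kink at every value of the functionality.

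### A. Problem setup

Fix $p,n\ge1$ and let
$$X=[-1,2]^p,\qquad \Omega=[0,1]^p,\qquad Y=[-2,2]^n .$$
Let $\mathcal C_{p,n}$ be the class of closed convex DPs $\mathbf d\subseteq X\times Y$, with functionalities $x\in X$ and resources $y\in Y$, whose query $Q(x):=\{y\mid (x,y)\in\mathbf d\}$ is nonempty for all $x\in X$. As in [1, Theorem 6.1], no curvature bound is assumed.

A *solve* at $s\in X$ returns the germ of $\mathbf d$ along $\{s\}\times Y$. That is, two DPs give the same answer exactly when they coincide on $U\times Y$ for some neighborhood $U$ of $s$. A solve therefore reveals $Q(s)$, every TDP along it, and all higher-order local information. A *method* performs solves, possibly adaptively and at random, and then outputs an estimate of $Q(x)$ for every $x\in\Omega$. It is *$\varepsilon$-accurate* if all these estimates have Hausdorff error at most $\varepsilon$.

For a finite set $S\subset X$ of solved inputs, let $P_S(x)$ be the intersection of all predictions of [1] made from $S$ (Definition 2.1). Let $N_{p,n}(\varepsilon)$ be the least $N$ such that every DP in $\mathcal C_{p,n}$ admits a set $S$ of at most $N$ inputs for which $P_S$ is $\varepsilon$-accurate.

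Reusing the nearest solved front on a grid is $\varepsilon$-accurate with $O(\varepsilon^{-p})$ solves and uses no sensitivities. We compare this baseline with
$$
\nu_{p,n}(\varepsilon):=
\begin{cases}
\varepsilon^{-(2p+n-1)/4}, & n\le 2p,\\
(\varepsilon\log(1/\varepsilon))^{-p}, & n=2p+1,\\
\varepsilon^{-p}, & n\ge 2p+2 .
\end{cases}
$$

### B. Main results

We prove four results for the class $\mathcal C_{p,n}$.

**C1.** Every method needs at least a constant times $\nu_{p,n}(\varepsilon)$ solves in the worst case, even on polyhedral DPs, and the same bound holds for $N_{p,n}(\varepsilon)$ (Theorem 3.2). For $n\ge2p+2$, no local sensitivity theory of any order can beat the grid by more than a constant factor in this model.

**C2.** For $n\ge2p+2$, there is one DP for which the prediction from $s$ to $x$ has error at least $c|x-s|$ for all $s,x\in\Omega$ (Theorem 3.3).

**C3.** The prediction of [1] attains the lower bound: $N_{p,n}(\varepsilon)\asymp\nu_{p,n}(\varepsilon)$ for $n\ne2p+1$. Moreover, $N_{p,2p+1}(\varepsilon)=o(\varepsilon^{-p})$, so the threshold $2p+2$ is exact (Theorem 4.5). These upper bounds place the solves using knowledge of the DP.

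**C4.** For $p=1$, a deterministic bisection rule uses $O(\nu_{1,n}(\varepsilon))$ solves for every $n$, including the critical case $n=3$ (Theorem 5.1). The optimal worst-case rates for $p=1$ are therefore as follows.

| Resources | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| Solves for accuracy $\varepsilon$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-3/4}$ | $1/(\varepsilon\log\frac1\varepsilon)$ | $\varepsilon^{-1}$ |
| Error after $N$ solves | $N^{-2}$ | $N^{-4/3}$ | $1/(N\log N)$ | $N^{-1}$ |

The rates for $n=1$ are classical [6]–[8]. For $p\ge2$ and $n=2p+1$, our bounds leave a gap of at most a factor $\log^p(1/\varepsilon)$.

## II. Preliminaries

### A. Notation and conventions

We write $m:=n-1$. The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and $\mathbf 1$ is the all-ones vector. Distances between resource vectors, including the Hausdorff distance $d_H$, use the maximum norm. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the constants $c,C>0$ depend only on $p$ and $n$. Throughout, $\varepsilon>0$ is sufficiently small.

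### B. Background on monotone co-design

A DP remains feasible when $x$ decreases or $y$ increases within $X\times Y$. For convex $\mathbf d$, the tangent cone $T_{\mathbf d}(a)$ is the closure of $\mathbb R_+(\mathbf d-a)$. The bounded TDP at $a$ equals $T_{\mathbf d}(a)\cap(X\times Y-a)$ [1, Section VI]. For a single block, the approximation of [1, Remark 6.4] thus takes the following form.

**Definition 2.1** (Tangential prediction). For $s,x\in X$ and finite $S\subset X$, let
$$P_s(x):=\{w\in Y\mid (x-s,w-\tilde y)\in T_{\mathbf d}(s,\tilde y)\ \text{ for all }\tilde y\in Q(s)\}$$
and $P_S(x):=\bigcap_{s\in S}P_s(x)$.

Convexity gives $Q(x)\subseteq P_S(x)$. Since $P_S$ is determined by the solves at $S$, we also have
$$Q'(x)\subseteq P_S(x) \tag{1}$$
for the query $Q'$ of any $\mathbf d'\in\mathcal C_{p,n}$ that gives the same answers as $\mathbf d$ on $S$.

### C. Background on convex analysis

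Let $\Lambda:=\{\lambda\in\mathbb R^n_+\mid \lambda\cdot\mathbf 1=1\}$ and
$$\varphi_\lambda(x):=\min_{y\in Q(x)}\lambda\cdot y .$$
Each $\varphi_\lambda$ is convex on $X$, with values in $[-2,2]$. Its subgradients at points of $\Omega$ therefore have norm at most $4$.

Put $Q^+(x):=Q(x)+\mathbb R^n_+$. By upperness, the distance from $w\in Y$ to $Q(x)$ is the least $t\ge0$ with $w+t\mathbf 1\in Q^+(x)$. Separation then gives
$$\operatorname{dist}(w,Q(x))=\max_{\lambda\in\Lambda}\bigl(\varphi_\lambda(x)-\lambda\cdot w\bigr)_+ . \tag{2}$$
In particular, $Q$ is $4$-Lipschitz on $\Omega$, which justifies the grid baseline.

Let $s\in S$ and $\mu\in\partial\varphi_\lambda(s)$. The half-space $\lambda\cdot y\ge\varphi_\lambda(s)+\mu\cdot(x-s)$ supports $\mathbf d$ at a point $(s,\tilde y)$, so it contains $(s,\tilde y)+T_{\mathbf d}(s,\tilde y)$. Hence
$$\lambda\cdot w\ge\varphi_\lambda(s)+\mu\cdot(x-s)\qquad\text{for all }w\in P_S(x). \tag{3}$$

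## III. Lower bounds

Our examples hide a kink in the functionality at each of many points of the front. Convexity tolerates this when the squared distance between two such points dominates the distance between their functionality values.

### A. Placing the kinks

The following is a standard type of Cantor construction, related to snowflake embeddings [11].

**Lemma 3.1** (Expanding codes). *Let $m\ge1$ and $k\ge0$. Set $L_k=2^{kp/m}$ if $m<2p$, $L_k=(k+1)2^{k/2}$ if $m=2p$, and $L_k=2^{k/2}$ if $m>2p$. For a constant $C_1\ge1$ independent of $k$, there is a map $\gamma_k:\{0,\dots,2^k-1\}^p\to[0,C_1L_k]^m$ with*
$$|\gamma_k(i)-\gamma_k(j)|^2\ge|i-j|_\infty\qquad\text{for all }i,j .$$

*Proof.* List the $pk$ binary digits of the coordinates of $i$ as $b_1(i),\dots,b_{pk}(i)$, in order of nondecreasing place value. Set $W_\ell=0$ for $\ell\le0$ and $W_\ell=2W_{\ell-m}+2^{\lceil\ell/p\rceil/2}$ for $\ell\ge1$. With the coordinate vectors $e_\ell$ of $\mathbb R^m$ indexed modulo $m$, define
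$$\gamma_k(i):=\sum_{\ell=1}^{pk}b_\ell(i)\,(W_\ell-W_{\ell-m})\,e_\ell .$$
Let $\ell$ be the last position at which $i$ and $j$ differ. Then $|i-j|_\infty<2^{\lceil\ell/p\rceil}$. Earlier digits contribute at most $W_{\ell-m}$ along $e_\ell$, so the images differ along $e_\ell$ by at least $W_\ell-2W_{\ell-m}=2^{\lceil\ell/p\rceil/2}$. Finally, for $\ell\le pk$,
$$W_\ell\le\sqrt2\,2^{\ell/(2p)}\sum_{0\le a<\ell/m}2^{a(1-m/(2p))}\lesssim L_k .\qquad\blacksquare$$

We next turn convex functions into DPs. Write $y=(v,r)\in[-2,2]^m\times[-2,2]$. Each function $g(x,v)$ used below is a supremum of affine functions with partial derivatives in $[-3,3]$. All satisfy $|g|\le C_0$ on $X\times[-2,2]^m$, with $C_0$ depending only on $p,n$. Put $\alpha:=1/(C_0+6p+6m)$ and
$$\hat g:=\alpha\,(g+3\,\mathbf 1\cdot x-3\,\mathbf 1\cdot v),\qquad \mathbf d[g]:=\{(x,v,r)\in X\times Y\mid r\ge\hat g(x,v)\}.$$
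The function $\hat g$ is convex, nondecreasing in $x$, nonincreasing in $v$, and bounded in absolute value by $1$. Thus $\mathbf d[g]\in\mathcal C_{p,n}$. We denote its query by $Q_g$.

Since $\hat g$ is $1$-Lipschitz in $v$ for the maximum norm, the point $w=(v,\hat g'(x,v))\in Q_{g'}(x)$ satisfies
$$\operatorname{dist}(w,Q_g(x))\ge\tfrac\alpha2\bigl(g(x,v)-g'(x,v)\bigr) \tag{4}$$
for any two such functions $g,g'$.

### B. The number of solves

**Theorem 3.2** (Lower bound for all methods). *For every sufficiently small $\varepsilon$, there are an integer $J\gtrsim\nu_{p,n}(\varepsilon)$ and a family of $2^J$ polyhedral DPs in $\mathcal C_{p,n}$ with the following properties.*

*(i) For every method using at most $N$ solves, there is a member on which it is $\varepsilon$-accurate with probability at most $2^{N-J}$.*

*(ii) There is a member for which no $P_S$ with $|S|<J$ is $\varepsilon$-accurate. Hence $N_{p,n}(\varepsilon)\gtrsim\nu_{p,n}(\varepsilon)$.*

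*Proof.* Let $\eta:=17\varepsilon/\alpha$. If $m\ge1$, let $k$ be the largest integer with $\eta\,(C_1L_k)^2\le1$. If $m=0$, take $k=0$ and omit the variable $v$. Set
$$h:=\sqrt{2^{1-k}\eta},\qquad \kappa:=2^{k-1}h .$$
Then $\kappa h=\eta$, and $\kappa^2=2^{k-1}\eta\le1$.

Let $I:=\{i\in\mathbb Z^p\mid hi\in\Omega\}$ and $J:=|I|$, so that $J\ge(2^{k-1}/\eta)^{p/2}$. In the cases $m<2p$, $m=2p$, and $m>2p$, the number $2^k$ has order $\eta^{-m/(2p)}$, $1/(\eta\log^2(1/\eta))$, and $1/\eta$, respectively. This gives $J\gtrsim\nu_{p,n}(\varepsilon)$.

For $i\in I$, define $t_i:=hi$ and $v_i:=\sqrt\eta\,\gamma_k(i\bmod 2^k)\in[0,1]^m$. We claim that
$$\kappa|t_i-t_j|_\infty\le|t_i-t_j|^2+|v_i-v_j|^2 . \tag{5}$$
If $|i-j|_\infty\ge2^{k-1}$, then $|t_i-t_j|_\infty\ge\kappa$ and the first term suffices. Otherwise, reduction modulo $2^k$ does not decrease any coordinate difference in absolute value. Lemma 3.1 then gives $|v_i-v_j|^2\ge\eta|i-j|_\infty=\kappa|t_i-t_j|_\infty$.

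For $\sigma\in\{0,1\}^I$, let
$$g_\sigma(x,v):=\max_{i\in I}\Bigl[2t_i\cdot x-|t_i|^2+2v_i\cdot v-|v_i|^2+\kappa\max\{|x-t_i|_\infty,\ \sigma_ih/4\}\Bigr].$$
The family consists of the DPs $\mathbf d[g_\sigma]$. At $(t_i,v_i)$, every term with index $j\ne i$ is at most $|t_i|^2+|v_i|^2$, by (5). Therefore
$$g_\sigma(t_i,v_i)=|t_i|^2+|v_i|^2+\sigma_i\eta/4 . \tag{6}$$
By (4), two members with $\sigma_i\ne\sigma_i'$ have queries at $t_i$ at Hausdorff distance at least $\alpha\eta/8>2\varepsilon$. Any output is thus $\varepsilon$-accurate for at most one member.

The bit $\sigma_i$ affects $g_\sigma$ only where $|x-t_i|_\infty<h/4$. The answer to a solve at $s$ therefore depends only on the bit $\sigma_i$ with $|s-t_i|_\infty<h/2$, and there is at most one such $i$. A deterministic method with $N$ solves consequently has at most $2^N$ outputs on the family. Averaging over $\sigma$ and over the randomness of the method proves (i).

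For (ii), take $\sigma\equiv1$. If $|S|<J$, some bit $\sigma_i$ affects no solve in $S$. Setting that bit to $0$ and applying (1), (4), and (6) gives $d_H(P_S(t_i),Q_{g_\sigma}(t_i))>\varepsilon$. $\blacksquare$

### C. Linear error at every input

The family above depends on $\varepsilon$. With at least $2p+2$ resources, a single DP defeats the prediction at all inputs and all scales.

**Theorem 3.3** (No first-order accuracy anywhere). *If $n\ge2p+2$, there are $\mathbf d\in\mathcal C_{p,n}$ and $c>0$ such that*
$$d_H(P_s(x),Q(x))\ge c\,|x-s|\qquad\text{for all }s,x\in\Omega .$$

*Proof.* Here $m>2p$. By Tychonoff's theorem, the maps $t\mapsto\gamma_k(\lfloor2^{k-1}t\rfloor)/(C_12^{k/2})$, $k\ge1$, have a pointwise cluster point $\gamma:\Omega\to[0,1]^m$. By Lemma 3.1, there is $\kappa\in(0,1]$ with
$$|\gamma(t)-\gamma(t')|^2\ge3\kappa|t-t'|\qquad\text{for all }t,t'\in\Omega .$$
Take $\mathbf d:=\mathbf d[g]$, where
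$$g(\xi,v):=\sup_{t\in\Omega}\bigl[2\gamma(t)\cdot v-|\gamma(t)|^2+\kappa|\xi-t|\bigr].$$
Fix $s\ne x$ in $\Omega$. Let $h:=|x-s|$, $t_0:=(s+x)/2$, and $v_0:=\gamma(t_0)$. The term $t=t_0$ gives $g(x,v_0)\ge|v_0|^2+\kappa h/2$.

Define $g'$ by replacing $|\xi-t|$, for each $t$ with $|t-t_0|\le h/4$, by
$$\max\{e\cdot(\xi-t)\mid |e|\le1,\ e\cdot(x-t)\le0\}.$$
For these $t$,
$$(s-t)\cdot(x-t)=|t-t_0|^2-h^2/4\le-3h^2/16 .$$
Hence $e=(\xi-t)/|\xi-t|$ is admissible for all $\xi$ in a neighborhood of $s$ that does not depend on $t$. It follows that $\mathbf d[g']$ and $\mathbf d[g]$ give the same answer at $s$.

At $(x,v_0)$, each modified term is at most $|v_0|^2$. Each unmodified term has $|t-t_0|>h/4$ and is at most
$$|v_0|^2-3\kappa|t-t_0|+\kappa\bigl(h/2+|t-t_0|\bigr)\le|v_0|^2 .$$
Thus $g(x,v_0)-g'(x,v_0)\ge\kappa h/2$. Equations (1) and (4) prove the statement with $c=\alpha\kappa/4$. $\blacksquare$

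**Remark 3.4** (Regularity does not help). The query of this DP has a closed convex graph and contains $\Omega$ in the interior of its domain. It therefore has the Aubin property and is semidifferentiable at every graph point over $\Omega$ [16, Chapters 8 and 9]. These are the regularity properties used in [1]. Each TDP is correct to first order at its own operating point, but this accuracy is not uniform along the front.

## IV. Upper bounds

We now bound how many kinks a convex DP can hide. The argument follows the method of cap coverings [14]. Its use of polar volumes, and of random sampling followed by repair, is in the spirit of Arya, da Fonseca, and Mount [15].

Fix $\mathbf d\in\mathcal C_{p,n}$ and define the gap
$$G(x,y;\lambda,\mu):=\lambda\cdot y-\mu\cdot x-\min_{(x',y')\in\mathbf d}(\lambda\cdot y'-\mu\cdot x').$$
It is convex in $\mu$, and nonnegative when $\lambda\in\Lambda$ and $y\in Q^+(x)$.

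### A. Witnesses and their slopes

**Definition 4.1** (Witness). A *witness* is a triple $\omega=(x,y,\lambda)$ with $x\in\Omega$, $\lambda\in\Lambda$, $y\in Q^+(x)\cap[-2,6]^n$, and $\lambda\cdot y=\varphi_\lambda(x)$.

- Its *slope set* is $A(\omega):=\{\mu\mid G(x,y;\lambda,\mu)\le\varepsilon\}$.
- Its *label* $z(\omega)$ is the orthogonal projection of $\lambda-y$ onto $\mathbf 1^\perp\cong\mathbb R^m$.
- A solve at $s$ *hits* $\omega$ if $\partial\varphi_\lambda(s)\cap A(\omega)\ne\varnothing$.

The label is a Minty-type coordinate on the front, and all labels lie in a fixed bounded set. The set $A(\omega)$ is the $\varepsilon$-subdifferential of $\varphi_\lambda$ at $x$. It is convex and closed. It lies in $5\mathbb B$, because $x+\mathbb B\subseteq X$. It contains a ball of radius $\varepsilon/(2\sqrt p)$ about any subgradient, because $X\subseteq x+2\sqrt p\,\mathbb B$.

**Lemma 4.2** (Comparing witnesses). *Let $\omega,\omega'$ be witnesses with labels $z,z'$. For $\mu\in A(\omega)$ and $\mu'\in A(\omega')$,*
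$$G(x,y;\lambda',\mu')\le2\varepsilon+\tfrac14|z-z'|^2+(\mu-\mu')\cdot(x-x'). \tag{7}$$
*In particular, if $A(\omega)\cap A(\omega')$ contains a ball of radius $\kappa$, then*
$$2\kappa|x-x'|\le\tfrac14|z-z'|^2+2\varepsilon . \tag{8}$$

*Proof.* Expanding the definition gives
$$
\begin{aligned}
G(x,y;\lambda',\mu')+G(x',y';\lambda,\mu)={}&G(x,y;\lambda,\mu)+G(x',y';\lambda',\mu')\\
&-(\lambda-\lambda')\cdot(y-y')+(\mu-\mu')\cdot(x-x').
\end{aligned}
$$
Since $\lambda-\lambda'\in\mathbf 1^\perp$, the inequality $a\cdot b\le|a+b|^2/4$ gives $-(\lambda-\lambda')\cdot(y-y')\le|z-z'|^2/4$. All gaps are nonnegative, so (7) follows. For (8), choose antipodal points $\mu,\mu'$ of the ball with $(\mu-\mu')\cdot(x-x')=-2\kappa|x-x'|$. $\blacksquare$

By John's theorem [17], we can fix for each witness a point $c(\omega)$ and an origin-symmetric ellipsoid $E(\omega)$ such that
$$c(\omega)+E(\omega)\subseteq A(\omega)\subseteq c(\omega)+pE(\omega).$$

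**Lemma 4.3** (Small slope sets are easy to hit). *A witness $\omega=(x,y,\lambda)$ is hit by every solve at distance less than $\varepsilon/10$ from $x$. A uniformly random solve in $X$ hits it with probability at least $c\,\varepsilon^p/\operatorname{vol}E(\omega)$.*

*Proof.* We first show that $s\in\operatorname{int}X$ hits $\omega$ whenever
$$(\mu-\mu')\cdot(s-x)<\varepsilon\qquad\text{for all }\mu,\mu'\in A(\omega). \tag{9}$$
Take $\mu_0\in\partial\varphi_\lambda(x)$ and $\mu_1\in\partial\varphi_\lambda(s)$. Then
$$D:=G(x,y;\lambda,\mu_1)=\varphi_\lambda(x)-\varphi_\lambda(s)+\mu_1\cdot(s-x)\le(\mu_1-\mu_0)\cdot(s-x).$$
Suppose $D>\varepsilon$. By convexity of the gap, $\mu:=\mu_0+(\varepsilon/D)(\mu_1-\mu_0)$ lies in $A(\omega)$. It satisfies $(\mu-\mu_0)\cdot(s-x)\ge\varepsilon$, contradicting (9). Hence $\mu_1\in A(\omega)$.

The first claim now follows from $A(\omega)\subseteq5\mathbb B$. For the second, write $E=E(\omega)$ and let $E^\circ$ be its polar. We have
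$$(\varepsilon/\sqrt p)\,\mathbb B\subseteq A(\omega)-A(\omega)\subseteq2pE .$$
So the ellipsoid $x+\frac{\varepsilon}{4p^2}E^\circ$ lies in $x+\frac12\mathbb B\subset\operatorname{int}X$, and all its points satisfy (9). Its volume is a constant times $\varepsilon^p/\operatorname{vol}E$. $\blacksquare$

**Lemma 4.4** (Economical covering). *There are finitely many witnesses $\omega_i$ with*
$$\sum_i\operatorname{vol}E(\omega_i)\lesssim\varepsilon^{-m/2} \tag{10}$$
*such that $P_S$ is $(8p+8)\varepsilon$-accurate whenever each $\omega_i$ is hit by a solve in $S$.*

*Proof.* Choose a maximal family of witnesses for which the sets
$$\bigl(c(\omega)+\tfrac12E(\omega)\bigr)\times\bigl(z(\omega)+\sqrt\varepsilon\,\mathbb B\bigr)\subset\mathbb R^p\times\mathbb R^m$$
are pairwise disjoint. These sets lie in a fixed bounded region, and their volumes are bounded below for fixed $\varepsilon$. The family is therefore finite and satisfies (10). Write $\omega_i=(x_i,y_i,\lambda_i)$, with associated $A_i,c_i,E_i,z_i$.

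Let $x\in\Omega$, $w\in P_S(x)$, and $t:=\operatorname{dist}(w,Q(x))>0$. Take $\lambda$ attaining (2) and put $y:=w+t\mathbf 1$. Since $t\le4$, the triple $\omega=(x,y,\lambda)$ is a witness. By maximality, there are $i$ and $\mu\in A(\omega)\cap(c_i+\frac12E_i)$ with $|z(\omega)-z_i|\le2\sqrt\varepsilon$. Inequality (7), with both slopes equal to $\mu$, gives $G(x,y;\lambda_i,\mu)\le3\varepsilon$.

The function
$$\psi(\cdot):=G(x,y;\lambda_i,\cdot)-G(x_i,y_i;\lambda_i,\cdot)$$
is affine, is at least $-\varepsilon$ on $A_i$, and satisfies $\psi(\mu)\le3\varepsilon$. For any $\mu'\in A_i$, the point $\mu'':=\mu+(\mu-\mu')/(2p+1)$ lies in $c_i+E_i\subseteq A_i$. Therefore
$$\psi(\mu')=(2p+2)\psi(\mu)-(2p+1)\psi(\mu'')\le(8p+7)\varepsilon ,$$
and so $G(x,y;\lambda_i,\mu')\le(8p+8)\varepsilon$.

Since $\omega_i$ is hit, we may take $\mu'\in A_i\cap\partial\varphi_{\lambda_i}(s)$ with $s\in S$. Then (3) yields
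$$t=\lambda_i\cdot(y-w)\le G(x,y;\lambda_i,\mu')\le(8p+8)\varepsilon .\qquad\blacksquare$$

### B. The threshold

**Theorem 4.5** (Optimality of tangential prediction). *For all $p,n\ge1$,*
$$N_{p,n}(\varepsilon)\lesssim\min\{\varepsilon^{-(2p+n-1)/4},\ \varepsilon^{-p}\}.$$
*If $n=2p+1$, then $N_{p,n}(\varepsilon)=o(\varepsilon^{-p})$. Consequently, $N_{p,n}(\varepsilon)\asymp\nu_{p,n}(\varepsilon)$ for $n\ne2p+1$, and $N_{p,n}(\varepsilon)=o(\varepsilon^{-p})$ if and only if $n\le2p+1$.*

*Proof.* After rescaling $\varepsilon$, it suffices to hit the witnesses of Lemma 4.4. By Lemma 4.3, a grid of $O(\varepsilon^{-p})$ inputs does so.

Alternatively, draw $N_0$ independent uniform inputs from $X$, and then add $x_i$ for every $\omega_i$ that was missed. The witness $\omega_i$ is missed with probability at most
$$\exp\bigl(-cN_0\varepsilon^p/\operatorname{vol}E_i\bigr). \tag{11}$$
By $e^{-u}\le1/u$ and (10), the expected number of added inputs is $\lesssim\varepsilon^{-p-m/2}/N_0$. The choice $N_0=\lceil\varepsilon^{-p/2-m/4}\rceil$ proves the first statement.

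Now let $m=2p$. Fix $\theta\in(0,1)$ and take $N_0=\lceil\theta\varepsilon^{-p}\rceil$. We split the witnesses into two groups.

*Witnesses with $\operatorname{vol}E_i\le\theta^3$.* By (11), the inequality $e^{-u}\le u^{-2}$, and (10), the expected number missed in this group is
$$\lesssim\sum_{\operatorname{vol}E_i\le\theta^3}(\operatorname{vol}E_i/\theta)^2\le\theta\sum_i\operatorname{vol}E_i\lesssim\theta\varepsilon^{-p}.$$
We add their inputs as before.

*Witnesses with $\operatorname{vol}E_i>\theta^3$.* Since $E_i\subseteq5\mathbb B$, the set $A_i$ contains a ball of radius $2\kappa$, where $\kappa>0$ depends only on $\theta$ and $p$. It therefore contains $\mu+\kappa\mathbb B$ for some $\mu$ in a fixed finite $\kappa$-net of $5\mathbb B$. For each such $\mu$, select among the corresponding witnesses a maximal subfamily whose inputs are pairwise at least $\varepsilon/10$ apart. By Lemma 4.3, solving at the selected inputs hits the whole group. Each subfamily satisfies (8), so by Lemma B.1 it has $o(\varepsilon^{-p})$ members, uniformly in $\mathbf d$.

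Altogether, $\limsup_{\varepsilon\downarrow0}\varepsilon^pN_{p,n}(\varepsilon)\lesssim\theta$, and $\theta$ is arbitrary. The remaining claims follow from Theorem 3.2. $\blacksquare$

**Remark 4.6** (Interconnected systems). A single block is a co-design problem, so Section III also limits any general theory for interconnected convex DPs. In the other direction, consider a system of convex blocks without unions whose system-level DP lies in $\mathcal C_{p,n}$. If sensitivity commutes with its composition, then its composed bounded models are contained in the system-level bounded TDPs. The bounds of Theorem 4.5 then hold for the composed predictions of [1, Remark 6.4].

## V. One varying functionality

For $p=1$, good inputs can be found without knowing the DP. Let $\varphi_\lambda'$ denote the right derivative, which a solve determines. We use the following multiobjective version of interval bisection [8].

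Solve at $0$ and $1$. For a dyadic interval $[a,b]$ with solved endpoints, compute
$$\Gamma(a,b):=(b-a)\sup_{\lambda\in\Lambda}\bigl(\varphi_\lambda'(b)-\varphi_\lambda'(a)\bigr).$$
If $\Gamma(a,b)>\varepsilon$, solve at the midpoint and repeat on both halves. Otherwise, output $P_a(x)$ for $x\in[a,b]$.

**Theorem 5.1** (Bisection is optimal). *For every $n\ge1$ and $\mathbf d\in\mathcal C_{1,n}$, this method is $\varepsilon$-accurate and uses $O(\nu_{1,n}(\varepsilon))$ solves. Hence $N_{1,n}(\varepsilon)\asymp\nu_{1,n}(\varepsilon)$ for every $n$.*

*Proof.* Since $|\varphi_\lambda'|\le4$ on $\Omega$, the method terminates. On a final interval, (2) and (3) bound the error at $x$ by
$$\sup_\lambda\bigl[\varphi_\lambda(x)-\varphi_\lambda(a)-\varphi_\lambda'(a)(x-a)\bigr]\le\Gamma(a,b)\le\varepsilon .$$

Let $M$ be the greatest length of a sequence in the fixed bounded set of labels that satisfies $|z_i-z_j|^2\ge\varepsilon|i-j|$. Comparing the two ends gives $M\lesssim1/\varepsilon$, and packing gives $M\lesssim\varepsilon^{-m/2}$. For $m=2$, Lemma A.1 gives $\varepsilon M\log^2M\lesssim1$, and hence $M\lesssim1/(\varepsilon\log^2(1/\varepsilon))$. In every case,
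$$\sqrt{M/\varepsilon}\lesssim\nu_{1,n}(\varepsilon).$$

Consider a split interval $[a,b]$ of length $h$. Choose $\lambda$ with $\varphi_\lambda'(b)-\varphi_\lambda'(a)>\varepsilon/h$, and a witness $\omega=(a,y,\lambda)$. For $\mu\in[\varphi_\lambda'(a),\varphi_\lambda'(a)+\varepsilon/h]$, the function $x\mapsto\varphi_\lambda(x)-\mu x$ has a minimizer $t\in[a,b]$. Thus
$$G(a,y;\lambda,\mu)=\varphi_\lambda(a)-\varphi_\lambda(t)+\mu(t-a)\le(\mu-\varphi_\lambda'(a))(t-a)\le\varepsilon .$$
So $A(\omega)$ contains a subinterval of $[-4,4]$ of length $\varepsilon/h$. It then contains one of the at most $16h/\varepsilon$ cells $\frac{\varepsilon}{2h}[\ell,\ell+1]$, $\ell\in\mathbb Z$, that lie in $[-4,4]$.

List from left to right the split intervals of length $h$ that are assigned to one cell. Their left endpoints satisfy $|a_i-a_j|\ge h|i-j|$. Inequality (8), with $\kappa=\varepsilon/(4h)$, gives
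$$|z_i-z_j|^2\ge\varepsilon\,(2|i-j|-8).$$
Keeping every fifth term produces a sequence admissible in the definition of $M$. Each cell therefore accounts for at most $5M$ intervals.

It follows that at most $\min\{1/h,\ 80Mh/\varepsilon\}$ intervals of length $h$ are split. The sum of these bounds over dyadic $h$ is $O(\sqrt{M/\varepsilon})$. Theorem 3.2 supplies the matching lower bound. $\blacksquare$

**Corollary 5.2** (Four resources are necessary). *For $p=1$, a DP with the property of Theorem 3.3 exists in $\mathcal C_{1,n}$ if and only if $n\ge4$.*

*Proof.* Existence for $n\ge4$ is Theorem 3.3. For any such DP, every final interval of the bisection has length at most $\varepsilon/c$, so at least $c/\varepsilon$ solves are made. For $n\le3$, this contradicts Theorem 5.1. $\blacksquare$

## VI. Conclusion

For convex DPs with nonempty queries and one varying functionality, the outer approximation of [1], combined with bisection, has the best possible worst-case rate among methods based on local solves. That rate deteriorates as objectives are added, and with four resources it equals the rate of a grid. With $p$ functionalities, the saving disappears at exactly $2p+2$ resources.

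Better guarantees therefore require more than convexity and the pointwise regularity used in [1], or else nonlocal access to the model. For instance, (2) and (3) give quadratic error when the scalarizations $\varphi_\lambda$ have gradients with a common Lipschitz constant.

Two questions remain open for $p\ge2$. The first is the exact order in the critical case $n=2p+1$. The second is whether the placements of Theorem 4.5 can be found adaptively with the same order of solves.

## Appendix A. Expanding sequences in the plane

This appendix proves the estimate used for three resources. It concerns the endpoint case of snowflake embeddings of the line into the plane; see [11], [12] for background. The idea of accumulating an isoperimetric gain over all scales appears in [13] for ultrametrics.

**Lemma A.1** (Logarithmic loss in the plane). *If $z_1,\dots,z_M\in\mathbb R^2$ satisfy $|z_i-z_j|^2\ge|i-j|$ for all $i,j$, then their diameter $D$ is at least $c\sqrt M\log M$.*

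*Proof.* Since $D^2\ge M-1$, we may assume $M\ge5$. For real $s\in[1,M]$, define
$$\psi_s(z):=\min_i\bigl(|z-z_i|^2+\tfrac18|i-s|\bigr),\qquad U(s,T):=\{\psi_s<T\},\qquad \rho(z):=\min_i|z-z_i| .$$
We use three facts.

(a) $|\nabla\psi_s|\le2\sqrt2\,\rho$ almost everywhere. Indeed, if $i$ attains $\psi_s(z)$ and $j$ attains $\rho(z)$, then
$$|z-z_i|^2\le\rho(z)^2+\tfrac18|i-j|\le\rho(z)^2+\tfrac18|z_i-z_j|^2\le\rho(z)^2+\tfrac12|z-z_i|^2 .$$

(b) $U(s,T)$ and $U(s',T)$ are disjoint if $|s-s'|\ge16T$. At a common point $z$ with minimizers $i,j$, we would have
$$|s-s'|\le|s-i|+2|z-z_i|^2+2|z-z_j|^2+|j-s'|<16T .$$

(c) $U(s',T')\subseteq U(s,T)$ if $T'+|s-s'|/8\le T$.

Let $a_k:=4^{-k}\inf_s\operatorname{vol}U(s,4^k)$ for $k\ge0$. Each $U(s,4^k)$ contains a disc of squared radius $4^k-1/16$, so $a_k\ge1$.

The planar Sobolev inequality [18] states that $2\sqrt\pi\,\|f\|_{L^2}\le\|\nabla f\|_{L^1}$ for compactly supported Lipschitz $f$. Apply it to $f=(4^{k+1}-\psi_s)_+$, which is at least $4^k$ on $U(s,4^k)$. By (a),
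$$\int_{U(s,4^{k+1})}\rho\ \ge\ 8^k\sqrt{a_k}. \tag{12}$$

Fix $K$ with $4^K\le M-1$, a point $s\in[1,M]$, and $k\le K-2$. The interval $[1,M]\cap[s-4^K,s+4^K]$ has length at least $4^K$. It contains at least $4^{K-k}/64$ points $s'$ spaced $16\cdot4^{k+1}$ apart. By (b) and (c), the sets $U(s',4^{k+1})$ are disjoint subsets of $U(s,4^K)$, and $\rho<2^{k+1}$ on each of them. Summing (12) over these points gives
$$\int_{U(s,4^K)}2^{-k}\rho\,\mathbf 1_{\{\rho<2^{k+1}\}}\ \ge\ \frac{4^K}{64}\sqrt{a_k}.$$
The integrands sum over $k$ to at most $4$. Therefore
$$a_K\ge\frac1{256}\sum_{k=0}^{K-2}\sqrt{a_k}.$$
Since $a_k\ge1$ and $\sum_{k\le K-2}k\ge K^2/9$ for $K\ge3$, induction yields $a_K\ge(K/2304)^2$.

Finally, take the largest $K$ with $4^K\le M-1$. The set $U(s,4^K)$ lies in a disc of radius $D+2^K\le2D$. Hence $4\pi D^2\ge4^Ka_K\gtrsim M\log^2M$. $\blacksquare$

## Appendix B. The critical dimension

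The following is a discrete form of the borderline Morse–Sard theorem of Bates [10]. We include the short density argument.

**Lemma B.1** (Few separated values). *Fix $\kappa>0$ and a compact set $H\subset\mathbb R^p\times\mathbb R^{2p}$. Let $R\subseteq H$ be a finite set in which any two distinct pairs $(x,z)$, $(x',z')$ satisfy (8) and $|x-x'|\ge\varepsilon/10$. Then $|R|=o(\varepsilon^{-p})$ as $\varepsilon\downarrow0$, uniformly in $R$.*

*Proof.* Suppose instead that $\varepsilon_k\downarrow0$ and $\varepsilon_k^p|R_k|\ge\beta>0$. Pass to a subsequence along which $R_k$ converges in the Hausdorff metric. By (8), the limit consists of the pairs $(\Phi(z),z)$ for a map $\Phi:Z\to\mathbb R^p$ on a compact set $Z\subset\mathbb R^{2p}$, with
$$|\Phi(z)-\Phi(z')|\le L|z-z'|^2,\qquad L:=1/(8\kappa).$$
For large $k$, any fixed neighborhood of $\Phi(Z)$ contains $|R_k|$ disjoint open balls of radius $\varepsilon_k/20$. Thus the compact set $\Phi(Z)$ has positive measure. We show that it is null.

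The part of $Z$ in a cube of side $r$ has an image of measure $\lesssim L^pr^{2p}$. Hence $\Phi$ maps null sets to null sets, and it suffices to consider the density points of $Z$.

Fix an integer $J\ge1$ and a density point $z$. For $z'\in Z$ close enough to $z$, divide $[z,z']$ into $J$ equal parts. Each division point is within $|z-z'|/J$ of $Z$. So $z$ and $z'$ are joined in $Z$ by $J$ steps of length at most $3|z-z'|/J$, and
$$|\Phi(z)-\Phi(z')|\le9L|z-z'|^2/J .$$
Let $Z_\ell$ be the closed set of points $z\in Z$ for which this inequality holds for all $z'\in Z$ with $|z-z'|<1/\ell$. Partitioning into cubes of diameter less than $1/\ell$ bounds the measure of $\Phi(Z_\ell)$ by $C'J^{-p}$, with $C'$ independent of $\ell$ and $J$. The sets $Z_\ell$ increase, and their union contains every density point. Therefore $\operatorname{vol}\Phi(Z)\le C'J^{-p}$ for every $J$, a contradiction. $\blacksquare$
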